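\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\lv}{\mathbf{1}}

\begin{document}

\title{Why Thresholds? A Short Proof of the Age-Optimal Preemption Rule under Link Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the skip-or-switch problem of Wang, Feng and Yang, in which status updates reach a bufferless source as a Bernoulli process of rate $0<p<1$ and each needs several slots to be sent. For updates of equal size, they showed that the average age of information (AoI) is minimized, among uniformly bounded online policies, by a renewal policy with non-increasing switching thresholds. We give a short sample-path proof, which covers all online policies and identifies the thresholds. With slots counted from the last delivery, the update of slot $i$ should give way to the update of slot $j$ when $i+j\le\theta$, where $\theta$ is determined by one scalar equation. Every optimal renewal policy follows this rule, up to ties. For i.i.d.\ bounded sizes that are known on arrival, we also give a short proof of their structure theorem for the discounted AoI.
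\end{abstract}

\section{Introduction}\label{sec:intro}
A remote monitor can act only on the information that has reached it, and on a slow link that information may be well out of date. The age of information (AoI), defined as the time since the newest delivered update was generated, measures this staleness~\cite{KYG1}. When a transmission lasts several slots, a fresher update may appear before it ends. Switching to that update improves what will be delivered, but postpones the delivery.

Preemption was first studied by comparing fixed queueing disciplines, for exponential service in \cite{KYG2} and for gamma service in \cite{NN}. Sample-path comparisons between disciplines are developed in \cite{BSS}. For sources that generate updates at will, a preemption cutoff is optimized in \cite{AYP}, and conditions for the optimality of a double-threshold policy are given in \cite{BU}. For random arrivals, the AoI of threshold policies is evaluated in \cite{LUA,Akar}. Optimality equations for general service times are derived in \cite{LIU}, and yield a constant threshold for exponential service.

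The closest work is that of Wang, Feng and Yang~\cite{WFY,WFYconf}, where the transmission time of an update is known when it arrives. Their main result is that, for updates of equal size, the best uniformly bounded policy is a renewal policy described by thresholds $\tau_1\ge\cdots\ge\tau_K$ \cite[Theorems~1 and~2]{WFY}. The proof first reduces the problem to renewal policies. It then shows that a skip is never followed by a switch in the same epoch, that thresholds exist, and that they are monotone. Each of these three steps constructs its own randomized policy, tuned to keep the mean time between deliveries while lowering its second moment. The thresholds are then found by value iteration. We know of no other published proof.

In this paper, we reprove the theorems of \cite{WFY} without using any of their lemmas. Arrivals are Bernoulli with rate $0<p<1$, and there are two scenarios.

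1) {\it Updates of uniform size.} We write down an optimal policy and verify it directly. Once the optimal average AoI is subtracted, the cost of an interval between deliveries depends only on the distance from its length to a fixed target. A source that accepts updates whenever it is idle must deliver one from the first burst of arrivals. By keeping the best candidate seen so far, it delivers the best one in the burst {\it on every sample path}. This observation replaces the renewal reduction and all three randomized constructions. It also removes the boundedness assumption, and shows that $\tau_i=\lfloor\theta\rfloor-i$ for one constant $\theta$. Subtracting the optimal average is Dinkelbach's method~\cite{Din}, a standard tool in AoI problems (see, e.g., \cite{AYP}). The new step is the sample-path solution of the problem that it leaves.

2) {\it Updates of non-uniform sizes.} For i.i.d.\ bounded sizes and discounted AoI, \cite[Theorem~3]{WFY} lists five properties of the optimal policy. We obtain four of them from one monotonicity lemma. For the fifth we use an idea from \cite{WFY}, in a shorter form.

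Section~\ref{sec:model} sets up the model, and Sections~\ref{sec:uniform} and~\ref{sec:nonuniform} treat the two scenarios. Section~\ref{sec:numerical} evaluates the thresholds, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{WFY}. Slot $t=1,2,\ldots$ lasts from time $t-1$ to time $t$. At the start of each slot an update arrives with probability $p\in(0,1)$, independently across slots. The source is initially idle and has no buffer. At an arrival it may {\it switch}, i.e., start sending the new update and discard any unfinished one, or {\it skip}, i.e., discard the new update. An update of size $b\ge2$ that is started in slot $t$ is delivered at time $t+b-1$, unless the source switches in one of the slots $t+1,\ldots,t+b-1$. Its delivery resets the AoI to $b$. Between deliveries the AoI grows at unit rate.

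Let $S_1<S_2<\cdots$ be the delivery times, and let $S_0=0$. The $n$th {\it epoch} runs from $S_{n-1}$ to $S_n$ and has length $X_n:=S_n-S_{n-1}$. Within an epoch we number the slots $1,2,\ldots$, and we call the update that arrives in its $i$th slot {\it update $i$}.

Let $\Pi$ be the set of all online policies. Their decisions may depend on the arrivals so far and on auxiliary randomness that is independent of the arrivals. With $R(T)$ denoting the integral of the AoI over $[0,T]$, the objective is to minimize
\begin{align}
J(\pi):=\limsup_{T\to\infty}\frac{\Eb[R(T)]}{T},\qquad \pi\in\Pi .
\end{align}
A policy is {\it non-idling} if it never skips while the source is idle. It is a {\it renewal policy} if its decisions in each epoch depend only on the arrivals in that epoch and on fresh randomness, and the $X_n$ are i.i.d.\ with finite second moment.

\section{Updates of Uniform Size}\label{sec:uniform}
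In this section, every update has size $d\ge2$, and the initial AoI is $d$. An epoch that ends with the delivery of update $i$ has length $i+d-1$.\footnote{The excluded case $p=1$ is trivial here. Every epoch lasts at least $d$ slots, and the non-idling policy that never preempts makes each last exactly $d$.}

\subsection{A Candidate Policy}
\begin{Definition}[Burst]
For an integer $s\ge0$, let $s+x_1<s+x_2<\cdots$ be the arrival slots after slot $s$, and let $L$ be the first index with $x_{L+1}-x_L\ge d$. The burst after $s$ is $\Bc_s:=\{x_1,\ldots,x_L\}$, and $Z_s:=x_L+d-1$.
\end{Definition}

The burst $\Bc_s$ depends only on the slots after $s$, and its law does not depend on $s$. Cut these slots into blocks of length $d$. Each block, independently and with probability $p(1-p)^{d-1}>0$, consists of an arrival followed by $d-1$ empty slots. Since $s+Z_s$ is no later than the end of the first such block, all moments of $Z_s$ are finite.

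For $z\ge0$, define
\begin{align}
h_z(y):=\frac{y^2}{2}-zy,\quad
\phi(z):=\Eb\Big[\min_{x\in\Bc_0}h_z(x+d-1)\Big].
\end{align}
We have $\phi(0)>0$, and raising $z$ by $\epsilon$ lowers $\phi$ by an amount between $d\epsilon$ and $\Eb[Z_0]\epsilon$. Hence $\phi$ has a unique root $\lambda>0$. Put
\begin{align*}
h:=h_\lambda,\quad m_s:=\min_{x\in\Bc_s}h(x+d-1),\quad \theta:=2(\lambda-d+1).
\end{align*}
Then $\Eb[m_s]=0$ for every $s$, and
\begin{align}\label{eqn:diff}
h(j+d-1)-h(i+d-1)=\tfrac12(j-i)(i+j-\theta).
\end{align}
The AoI accumulated in the first $y$ time units of an epoch is
\begin{align}\label{eqn:area}
dy+\tfrac12y^2=(d+\lambda)y+h(y).
\end{align}
Thus $h$ is the cost of an epoch in excess of the rate $d+\lambda$, and it is smallest at the target length $\lambda$. By (\ref{eqn:diff}), the following policy always keeps the cheaper of two updates.

\begin{Definition}[Policy $\pi^*$]
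In each epoch, $\pi^*$ switches to the first arrival. If update $j$ arrives while update $i$ is being sent, $\pi^*$ switches if $i+j\le\theta$ and skips otherwise.
\end{Definition}

\subsection{Structure of the Optimal Policy}
We need two facts about sample paths. The first is a pathwise form of \cite[Lemma~1]{WFY}.

\begin{Lemma}\label{lemma:idle}
For every $\pi\in\Pi$ there is a non-idling $\pi'\in\Pi$ that delivers every update delivered by $\pi$. In particular, the AoI under $\pi'$ never exceeds the AoI under $\pi$.
\end{Lemma}
\begin{Proof}
Let $\pi'$ simulate $\pi$, and let it switch to an arrival exactly when $\pi$ does so or $\pi'$ is idle. Suppose $\pi$ delivers the update that arrives in slot $t$. Then $\pi'$ starts that update too. In slots $t+1,\ldots,t+d-1$, $\pi$ does not switch and $\pi'$ is busy, so $\pi'$ does not switch either.
\end{Proof}

\begin{Lemma}\label{lemma:burst}
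Consider an epoch that starts at time $s$ and has length $X$. Under any non-idling policy, the delivered update belongs to $\Bc_s$, so that $X\le Z_s$ and $h(X)\ge m_s$. Under $\pi^*$, $h(X)=m_s$.
\end{Lemma}
\begin{Proof}
If the epoch ends before slot $x_L$, the delivered update is an earlier member of $\Bc_s$. Otherwise, a non-idling source is sending a member of $\Bc_s$ after its decision in slot $x_L$. The next $d-1$ slots are empty, so that update is delivered.

Let $r$ be the largest $k\le L$ such that $k=1$ or $x_{k-1}+x_k\le\theta$. By (\ref{eqn:diff}), $h(x_k+d-1)$ is non-increasing up to $k=r$ and increasing afterwards, so $x_r$ attains $m_s$. Each of $x_2,\ldots,x_r$ arrives before its predecessor can finish, so $\pi^*$ switches to $x_1,\ldots,x_r$ in turn. It then delivers $x_r$, because $x_r+x_k>\theta$ for $r<k\le L$.
\end{Proof}

Summing Lemma~\ref{lemma:burst} over the epochs gives the main theorem.

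\begin{Theorem}\label{thm:main}
Let $0<p<1$ and $d\ge2$. Then
\begin{align*}
J(\pi)\ge J(\pi^*)=d+\lambda\qquad\mbox{for all }\pi\in\Pi .
\end{align*}
Moreover, $\pi^*$ is a renewal policy with the decreasing thresholds
\begin{align}\label{eqn:tau}
\tau_i=\lfloor\theta\rfloor-i\ge i,\quad 1\le i\le K:=\max\{0,\lfloor\theta/2\rfloor\}.
\end{align}
That is, suppose the source has switched to update $i$, and the next arrival in the epoch is update $j$. If $i\le K$ and $j\le\tau_i$, the source switches to it. Otherwise, it skips all remaining arrivals of the epoch.
\end{Theorem}

The proof is in Appendix~\ref{appx:main}. The value $K=0$ means that the source never preempts. The next theorem, proved in Appendix~\ref{appx:converse}, is the equality case of the same argument.

\begin{Theorem}\label{thm:converse}
Let $0<p<1$ and $d\ge2$. Almost surely, every optimal renewal policy switches to the first arrival of each epoch and, when update $j$ arrives while update $i$ is being sent, switches if $i+j<\theta$ and skips if $i+j>\theta$.
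\end{Theorem}

\textbf{Remark:} These theorems contain Theorems~1 and~2 and Lemmas~1--3 of \cite{WFY}. A policy is called uniformly bounded there if its epoch lengths are bounded by a square-integrable function of the arrivals that follow the start of the epoch. Since $X\le Z_s$, $\pi^*$ belongs to that class, and so is optimal in it.

A tie $i+j=\theta$ requires $\theta$ to be an integer. After either action at a tie, all later arrivals of the epoch are skipped and $h(X)=m_s$, so both actions are optimal. If ties are resolved as a function of $i$, then $\tau_i\in\{\theta-i-1,\theta-i\}$, and the thresholds are still non-increasing.

\section{Updates of Non-uniform Sizes}\label{sec:nonuniform}
In this section, the sizes are i.i.d., bounded, at least $2$, and revealed on arrival. We study the discounted Markov decision process (MDP) of \cite{WFY}. Its state is $(\delta,l,c,b)$. Here $\delta\ge1$ is the AoI at the start of the slot, $c$ is the size of the update being sent, $l$ is the number of slots it still needs, and $b$ is the size of the new arrival, with $b=0$ if there is none. An idle source has $l=c=0$, and a busy one has $1\le l<c$. Each slot costs $\delta$, and the discount factor is $\alpha\in(0,1)$.

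Write $\xv=(\delta,l,c)$, and also allow $l=c>0$, which describes an update that is about to start. Define
\begin{align}
\Phi\xv:=\begin{cases}
(\delta+1,l-1,c), & l>1,\\
(c,0,0), & l=1,\\
(\delta+1,0,0), & l=0.
\end{cases}
\end{align}
Without a switch, $\xv$ moves to $\Phi\xv$. With a switch, it moves to $\Phi(\delta,b,b)$. Let $W(\xv)$ be the optimal cost from $\xv$ before the arrival of the current slot is revealed. Bellman's equation reads
\begin{align}
U(\xv)&:=\delta+\alpha W(\Phi\xv),\label{eqn:U}\\
W(\xv)&=(1-p)U(\xv)+p\,\Eb_b\big[\min\{U(\xv),U(\delta,b,b)\}\big],\label{eqn:W}
\end{align}
where $\Eb_b$ averages over the size of an update. At an arrival, skipping costs $U(\delta,l,c)$ and switching costs $U(\delta,b,b)$. An action is {\it optimal} if it attains the smaller of the two.

Under any policy, the AoI after $k$ slots is at most $\max\{\delta,c\}+k$. The discounted cost beyond a horizon $n$ therefore tends to zero uniformly over policies. Hence $W$ is finite, and is the limit of the iteration (\ref{eqn:U})--(\ref{eqn:W}) started from zero.

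\subsection{Structural Properties of the Optimal Policy}
\begin{Definition}[Age Profile]
The profile $f_\xv(k)$, $k\ge0$, is the AoI in $\Phi^k\xv$, i.e., the AoI after $k$ slots without a switch:
\begin{align}\label{eqn:profile}
f_\xv(k)=\begin{cases}
c-l+k, & 0<l\le k,\\
\delta+k, & \mbox{otherwise.}
\end{cases}
\end{align}
We write $\xv\preceq\yv$ if $f_\xv\le f_\yv$ pointwise, and $\xv\prec\yv$ if in addition $f_\xv\ne f_\yv$.
\end{Definition}

\begin{Lemma}\label{lemma:mono}
If $\xv\prec\yv$, then $U(\xv)<U(\yv)$ and $W(\xv)<W(\yv)$.
\end{Lemma}
\begin{Proof}
Let $\xv\preceq\yv$, with AoI $\delta$ and $\delta'$, respectively. Then $\delta\le\delta'$, $\Phi\xv\preceq\Phi\yv$, and $(\delta,b,b)\preceq(\delta',b,b)$. So the iteration (\ref{eqn:U})--(\ref{eqn:W}) preserves monotonicity with respect to $\preceq$, and the limits $U$ and $W$ are non-decreasing. Now (\ref{eqn:W}) gives
\begin{align*}
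W(\yv)-W(\xv)\ge(1-p)[U(\yv)-U(\xv)].
\end{align*}
Alternating this with (\ref{eqn:U}) yields, for every $k\ge0$,
\begin{align*}
U(\yv)-U(\xv)\ge\alpha^k(1-p)^k[f_\yv(k)-f_\xv(k)].
\end{align*}
Both strict inequalities follow.
\end{Proof}

\begin{Theorem}\label{thm:nonuniform}
Let $0<p<1$ and $0<\alpha<1$, and let $(\delta,l,c,b)$ be a state of the discounted MDP with $b>0$.
\begin{itemize}
\item[(a)] If switching is optimal, it is the only optimal action at $(\delta,l,c,b')$ for every size $b'<b$.
\item[(b)] If $b\le l$, switching is the only optimal action.
\item[(c)] If switching is optimal, it is the only optimal action at every state $(\delta,l,c',b)$ with $c'>c$.
\item[(d)] If the source is idle, switching is the only optimal action.
\item[(e)] If skipping is optimal, it is the only optimal action at $(\delta+1,l,c,b)$.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{appx:nonuniform}. This is \cite[Theorem~3]{WFY}, stated so that it holds however ties are resolved. Like that theorem, it concerns a fixed $\alpha$. We do not study the limit $\alpha\to1$.

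\section{Numerical Results}\label{sec:numerical}
For uniform sizes, the thresholds can be read off from the sign of $\phi$. We give two examples, neither of which is used in the proofs.

\subsection{Thresholds for $d=10$ and $p=0.07$}
The first arrival $x_1$ is geometric, so
\begin{align*}
\phi(z)\le\Eb[h_z(x_1+9)]\approx366.010-23.2857z,
\end{align*}
which is negative at $z=15.72$. At $z=15.5$ this expectation exceeds $5$, and $h_z(x+9)$ equals $\frac12(x-6.5)^2$ plus a constant. Replacing $x_1$ by a later arrival then helps only if $x_1\le6$, and the expected gain is at most $\frac{p}{2}\sum_{i=1}^{6}(6.5-i)^2<2.6$. Hence $15.5<\lambda<15.72$ and $13<\theta<13.44$, so $K=6$ and $\tau_i=13-i$.

For these parameters, the thresholds $9,8,7,6$ are reported in \cite{WFY,WFYconf}, from value iteration on a truncated MDP. Their unit steps agree with (\ref{eqn:tau}), but their level does not. We have not reproduced that computation and have not identified the cause. The difference does not affect the structural theorems.

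\subsection{When Preemption Is Unnecessary}
Consider the non-idling policy that never preempts. The smallest possible value of $i+j$ is $3$, so by Theorems~\ref{thm:main} and~\ref{thm:converse} and the remark on ties, this policy is optimal if and only if $\theta\le3$, i.e., $\phi(d+\frac12)\le0$. At $z=d+\frac12$ the first arrival is a best member of the burst, and
\begin{align*}
2h_z(x_1+d-1)=(x_1-1)(x_1-2)-d(d+1).
\end{align*}
Taking expectations, the condition becomes $2(1-p)^2/p^2\le d(d+1)$. For $d=10$, this is $p\ge1/(1+\sqrt{55})\approx0.119$.

\section{Conclusions}\label{sec:conclusion}
For a bufferless source with Bernoulli arrivals and updates of equal size, we have shown that it is optimal to deliver, in each epoch, the update of the first burst whose completion time is closest to a fixed target. The renewal property and the decreasing thresholds both follow from this rule. For i.i.d.\ bounded sizes and discounted AoI, the threshold structure follows from comparing the ages that two states would produce without further switches.

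\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{appx:main}
By Lemma~\ref{lemma:idle}, it suffices to consider non-idling policies. Fix an integer $T\ge1$, and let $n$ be the random index with $S_{n-1}<T\le S_n$. Let $I_s$ be the indicator that an epoch starts at time $s$. By Lemma~\ref{lemma:burst},
\begin{align}\label{eqn:sum}
\sum_{k=1}^{n}h(X_k)\ge\sum_{s=0}^{T-1}I_sm_s,
\end{align}
with equality under $\pi^*$. The indicator $I_s$ is determined by the first $s$ slots and the auxiliary randomness, while $m_s$ depends only on later slots. They are therefore independent, and the right side of (\ref{eqn:sum}) has mean zero.

By (\ref{eqn:area}), $R(T)-(d+\lambda)T$ differs from the left side of (\ref{eqn:sum}) only through the last epoch, by
\begin{align*}
|h(T-S_{n-1})-h(X_n)|\le(1+\lambda)X_n^2 .
\end{align*}
For $s=S_{n-1}$ we have $T-s\le X_n\le Z_s$. Hence\footnote{This estimate takes the place of \cite[Lemma~6]{WFY}.}
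\begin{align*}
\Eb[X_n^2]\le\sum_{s=0}^{T-1}\Eb\big[Z_s^2\lv_{Z_s\ge T-s}\big]
\le\sum_{r\ge1}\Eb\big[Z_0^2\lv_{Z_0\ge r}\big]=\Eb[Z_0^3].
\end{align*}
Let $C:=(1+\lambda)\Eb[Z_0^3]$. We conclude that $\Eb[R(T)]\ge(d+\lambda)T-C$ under every policy, and $\Eb[R(T)]\le(d+\lambda)T+C$ under $\pi^*$. Dividing by $T$ proves the first claim.

The policy $\pi^*$ applies the same rule in every epoch and has $X_1\le Z_0$, so it is a renewal policy. For integers $i<j$, the condition $i+j\le\theta$ is equivalent to $i\le K$ and $j\le\tau_i$. Once it fails for $j$, it fails for every later arrival of the epoch. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{appx:converse}
Let $\pi$ be an optimal renewal policy. Fix an epoch, move the time origin to its start, and let $X$ be its length. The renewal reward theorem \cite[Sec.~3.6]{Ross} states that, for i.i.d.\ cycles with integrable lengths and non-negative integrable rewards, the long-run expected reward rate is the mean reward divided by the mean length. With (\ref{eqn:area}), it gives $J(\pi)=d+\lambda+\Eb[h(X)]/\Eb[X]$. So $\Eb[h(X)]=0$.

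The policy $\pi'$ of Lemma~\ref{lemma:idle} divides $[0,X]$ into epochs of lengths $Y_1,\ldots,Y_\nu$. Let $I_s$ now indicate that $s<X$ and that an epoch of $\pi'$ starts at $s$. By Lemma~\ref{lemma:burst},
\begin{align*}
h(X)=\sum_{k=1}^{\nu}h(Y_k)+\sum_{k<k'}Y_kY_{k'}\ge\sum_{s\ge0}I_sm_s .
\end{align*}
Again $I_s$ is independent of $m_s$, and $\sum_s\Eb[I_s]\le\Eb[X]<\infty$. Both sides thus have mean zero, and equality holds almost surely. This forces $\nu=1$ and $h(X)=m_0$. In other words, $\pi$ almost surely delivers a member of $\Bc_0$ that attains $m_0$.

Suppose that, for some $j$, $\pi$ violates the stated rule in slot $j$ of the epoch with positive probability. Then with positive probability it does so and the next $d-1$ slots are empty. On this event $j$ is the last member of $\Bc_0$, because $j\le X\le Z_0$. The delivered update must therefore be the one being sent after the decision in slot $j$. But after a violation, either the source is idle or, by (\ref{eqn:diff}), it has kept the strictly costlier of two members of $\Bc_0$. This is a contradiction. \hfill$\blacksquare$

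\section{Proof of Theorem~\ref{thm:nonuniform}}\label{appx:nonuniform}
The profile of $(\delta,b,b)$ is $\delta+k$ for $k<b$, and $k$ for $k\ge b$. From (\ref{eqn:profile}), we get
\begin{align*}
(\delta,b',b')&\prec(\delta,b,b) &&\mbox{if } b'<b,\\
(\delta,b,b)&\prec(\delta,l,c) &&\mbox{if } b\le l<c,\\
(\delta,l,c)&\prec(\delta,l,c') &&\mbox{if } 1\le l<c<c',\\
(\delta,b,b)&\prec(\delta,0,0).
\end{align*}
By Lemma~\ref{lemma:mono}, these four lines give (a), (b), (c) and (d), respectively.

For (e), we follow the two candidate updates until the older one finishes. This is the idea of \cite[Lemma~5 and Corollary~1]{WFY}, applied here directly to the limit $W$. If skipping is optimal, then $1\le l<b$ by (b) and (d). Put $\xv=(\delta,l,c)$ and $\yv=(\delta,b,b)$. For $0\le k<l$, $\Phi^k\xv$ and $\Phi^k\yv$ have the same AoI. At a fixed AoI, (\ref{eqn:W}) makes $W$ a strictly increasing function of $U$. Together with (\ref{eqn:U}), this shows that the three differences
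\begin{gather*}
W(\Phi^k\yv)-W(\Phi^k\xv),\qquad U(\Phi^k\yv)-U(\Phi^k\xv),\\
W(\Phi^{k+1}\yv)-W(\Phi^{k+1}\xv)
\end{gather*}
have the same sign. Chaining over $k$, $U(\yv)-U(\xv)$ has the sign of
\begin{align*}
W(\delta+l,b-l,b)-W(c,0,0).
\end{align*}
By Lemma~\ref{lemma:mono}, this quantity is strictly increasing in $\delta$. If it is non-negative at $\delta$, it is positive at $\delta+1$, which proves (e). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{KYG1} S.~K. Kaul, R.~D. Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{KYG2} S.~K. Kaul, R.~D. Yates, and M.~Gruteser, ``Status updates through queues,'' in \emph{Proc. CISS}, 2012.

\bibitem{NN} E.~Najm and R.~Nasser, ``Age of information: The gamma awakening,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 2574--2578.

\bibitem{BSS} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``Optimizing data freshness, throughput, and delay in multi-server information-update systems,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 2569--2573.

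\bibitem{AYP} A.~Arafa, R.~D. Yates, and H.~V. Poor, ``Timely cloud computing: Preemption and waiting,'' in \emph{Proc. Allerton Conf.}, 2019.

\bibitem{BU} S.~Banerjee and S.~Ulukus, ``When to preempt in a status update system?'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2402.00845.

\bibitem{LUA} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Preemption revisited: Multi-threshold preemption policies for AoI minimization,'' arXiv:2605.16225, 2026.

\bibitem{Akar} N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216, 2026.

\bibitem{LIU} A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.

\bibitem{WFY} B.~Wang, S.~Feng, and J.~Yang, ``When to preempt? Age of information minimization under link capacity constraint,'' \emph{J. Commun. Netw.}, vol.~21, no.~3, pp. 220--232, 2019. Statement numbers and numerical values refer to arXiv:1812.05670.

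\bibitem{WFYconf} B.~Wang, S.~Feng, and J.~Yang, ``To skip or to switch? Minimizing age of information under link capacity constraint,'' in \emph{Proc. IEEE SPAWC}, 2018, arXiv:1806.08698.

\bibitem{Din} W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol.~13, no.~7, pp. 492--498, 1967.

\bibitem{Ross} S.~M. Ross, \emph{Stochastic Processes}, 2nd~ed. New York: Wiley, 1996.
\end{thebibliography}

\end{document}
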